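# Anomaly Detection in Hierarchical Data Streams with Many Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for an anomalous leaf in a binary tree of independent data streams when $m$ streams can be probed in each round. The distributions are unknown, and the aim is to minimize the number of rounds. For a deep tree with $K$ leaves and large $m$, we show that the optimal search time is asymptotically $G(\rho)\log K/\log m$. Here $\rho$ is the Kullback–Leibler divergence, in bits, between an anomalous and a normal stream, and $G(\rho)=\sum_{i\ge0}(1-i\rho)_+$. When $m$ is a fixed power of $K$, we determine the exact number of rounds needed to localize the target, away from boundary values of the parameters. It is given by a renewal function. Both limits are attained by deterministic strategies that do not know the distributions, and neither can be improved by strategies that do.

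## I. Introduction

We study the problem of locating a target among data streams arranged on a binary tree. The target is a leaf. The target and its ancestors have means above a threshold, and all other streams have means below it. Vakili, Zhao, Liu and Chuah [1] introduced this problem under unknown distributions. They showed that a random walk probing one stream at a time finds the target among $K$ leaves, with error probability $\epsilon$, in $O(\log K+\log\frac1\epsilon)$ steps.

In discussing traffic monitoring, they remark that several counters may be available, and suggest giving each its own subtree. With $m$ counters, the walk in the target's subtree must still descend $\log_2K-\log_2m$ levels one at a time. On a deep tree this saves almost nothing.

We ask how much faster the search can be made with $m$ counters. Without noise, one round resolves about $\log_2m$ levels. With noise, the counters cannot simply repeat a measurement, because a stream produces only one observation per round. Evidence has to be collected along paths of the tree and over time.

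### A. Applications

**Heavy hitter detection:** A switch has a limited number of rules, each counting the traffic of one prefix, and reassigns them periodically [2]. The detection delay is the number of periods. Our model describes the case in which the fluctuations come from measurement noise that is independent across rules.

**Noisy group testing:** Nested pools are tested in batches of $m$, each pool at most once per batch, with unknown error probabilities. The delay is the number of batches.

### B. Main Results

Let $\rho$ be the divergence in bits of an anomalous stream from a normal one, and let

$$G(\rho)=1+(1-\rho)_++(1-2\rho)_++\cdots .$$

As $m\to\infty$ and $\log K/\log m\to\infty$, the optimal search time is

$$(1+o(1))\,G(\rho)\,\frac{\log K}{\log m}.$$

It is attained by a strategy that we call Beam Search based Random Walk (BSRW). Confirming the target adds a term of order $\log\frac1\epsilon$. For the sub-Gaussian class of [1], in which the distributions may differ from node to node, we obtain the minimax constants of both terms. BSRW attains them without knowing the gap between the means and the threshold.

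The formula has a simple interpretation. The counters can cover about $\log_2m$ bits of uncertainty about the path. A new level brings one bit, and each round spent observing it removes $\rho$ bits. Over its lifetime the level therefore occupies $G(\rho)$ bit-rounds. An optimal search opens new levels while earlier ones are still in doubt.

When $K=m^{\lambda+o(1)}$, a bounded number of rounds suffices to find all but a vanishing fraction of the path. We determine this number exactly, except at the values of $\lambda$ and $\rho$ where it jumps.

### C. Related Work

**Hierarchical search:** Order-optimal random walks are known for given distributions [3], unknown means [1], unknown anomalous distributions [4], and parametric families [5]. Posterior-based hierarchical search is studied in [6], and adaptive recovery of tree-sparse vectors in [7]. These works measure the cost in observations or sensing energy. To our knowledge, the optimal number of rounds with $m$ simultaneous probes has not been determined, even for known distributions.

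**Parallel search:** The logarithmic speedup of noiseless parallel search is classical [8]. Simultaneous noisy probes without a hierarchy are treated in [9].

**Planted paths:** Arias-Castro, Candès, Helgason and Zeitouni [10] observe every node of a binary tree once. They show that a Gaussian path can be reliably detected exactly when its mean shift is at least $\sqrt{2\ln2}$, that is, when $\rho\ge1$. Kim and Lamacraft [11] study the corresponding recovery transition by methods of statistical physics. The case $\lambda<1$ of Theorem 1, where the counters cover the whole tree, reflects this known threshold. Our subject is the case in which they cannot.

**Techniques:** Keeping a list of the best paths is the $M$-algorithm of sequential decoding [12]. Here the list also determines which data are collected. The backtracking walk comes from [13] and is used as in [1], [3]. Alternating search and confirmation goes back to [14]. The new ingredients are the schedule on which the list advances and a matching bound for every adaptive strategy.

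## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Throughout, $\log$ has base 2 and $\ell=\log m$. The tree has depth $L$ and $K=2^L$ leaves, with depth measured from the root. The ancestor of a node $v$ at depth $j$ is $v_j$.

The target is a leaf $x$. The nodes $x_0,\dots,x_L$ are *anomalous* and the others are *normal*. For a leaf $v$, let $e(v)$ be the number of depths $j$ with $v_j\ne x_j$.

Node $v$ carries an i.i.d. stream $X_v(1),X_v(2),\dots$, and different streams are independent. We subtract the thresholds, so anomalous means are positive and normal means are negative. Every observation is $\xi$-sub-Gaussian for a known $\xi$:

$$\mathbb E e^{z(X-\mathbb EX)}\le e^{\xi z^2/2}\qquad(z\in\mathbb R).$$

Let $\mathcal M$ be the class of all such models. We use two subclasses, each with an associated number $\rho$.

- $\mathcal H(f_0,f_1)$ consists of the $K$ models in which normal nodes have law $f_0$ and anomalous nodes have law $f_1$. Here $\rho=D(f_1\|f_0)\in(0,\infty]$, in bits.
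- $\mathcal M_\delta$ consists of the models in which every mean has absolute value at least $\delta>0$. Here $\rho=\rho_\delta:=2\delta^2/(\xi\ln2)$, the divergence between $\mathcal N(\delta,\xi)$ and $\mathcal N(-\delta,\xi)$.

In all limits, $f_0,f_1,\delta$ and $\xi$ are fixed.

In round $t$, a strategy chooses at most $m$ nodes and observes $X_v(t)$ at each. The choice may depend on earlier rounds and on a random seed. After $\tau$ rounds it declares a leaf $\hat x$. It is *$\epsilon$-reliable* on a class if, under every model in the class, it stops almost surely and $\mathbb P[\hat x\ne x]\le\epsilon$.

### B. A Renewal Sequence

Put $a_0(\rho)=1$ and $a_i(\rho)=(1-i\rho)_+$ for $i\ge1$, so that $G(\rho)=\sum_{i\ge0}a_i(\rho)$. The numbers $p_i=a_{i-1}(\rho)-a_i(\rho)$, $i\ge1$, form a probability distribution with mean $G(\rho)$. Define

$$\varphi_t=0\quad(t\le0),\qquad \varphi_t=1+\sum_{i\ge1}p_i\varphi_{t-i}\quad(t\ge1).\tag{1}$$

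Summation by parts gives the equivalent relation

$$\sum_{i\ge0}a_i(\rho)(\varphi_{t-i}-\varphi_{t-i-1})=1\qquad(t\ge1).\tag{2}$$

Thus $\varphi_t$ is the expected number of renewals in $\{0,\dots,t-1\}$ for the interarrival law $(p_i)$. It is strictly increasing for $t\ge0$ because $p_1>0$. By the elementary renewal theorem, $t/\varphi_t\to G(\rho)$.

### C. Scores and a Concentration Inequality

A sum $S$ of $n$ independent $\sigma^2$-sub-Gaussian variables satisfies

$$\mathbb P[\pm(S-\mathbb ES)\ge z]\le e^{-z^2/(2n\sigma^2)}\qquad(z\ge0).\tag{3}$$

A function $\psi:\mathbb R\to\mathbb R$ has *strength* $r$ on a class if there are constants $c_1>0$, $c_2$ and $\sigma^2$ such that, throughout the class, $Z=c_1\psi(X)+c_2$ has these properties:

- At normal nodes, $\mathbb E2^Z\le1$.
- At anomalous nodes, $\mathbb EZ\ge r$ and $Z$ is $\sigma^2$-sub-Gaussian.

Let $\psi_1(z)=z$. Let $\psi_2,\psi_3,\dots$ enumerate the step functions with rational values and finitely many rational breakpoints. Then

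$$\text{on either subclass, for every }r<\rho,\text{ some }\psi_i\text{ has strength }r.\tag{4}$$

On $\mathcal M_\delta$, take $Z=2\delta X/(\xi\ln2)$. At normal nodes $\mathbb E2^Z\le e^{-2\delta^2/\xi+2\delta^2/\xi}=1$, and at anomalous nodes $\mathbb EZ\ge\rho_\delta$.

On $\mathcal H(f_0,f_1)$, the Donsker–Varadhan formula [15] states that $\rho$ is the supremum of $\mathbb E_{f_1}\psi-\log\mathbb E_{f_0}2^\psi$ over bounded measurable $\psi$. Each such $\psi$ is an $L^1(f_0+f_1)$ limit of uniformly bounded functions from our list. Hence $Z=\psi_i(X)-\log\mathbb E_{f_0}2^{\psi_i}$ works for some $i\ge2$.

## III. An Active Inference Strategy: BSRW

We first describe a local beam module. We then use it in a fixed-horizon strategy and in a random walk for deep trees.

### A. The Beam Module

The module has four inputs: a starting node $u$, a function $\psi$, a width $W$, and an integer *schedule* $0=d_0\le d_1\le\dots\le d_T=B$ whose increments are at most $\log W$. Depths and rounds are counted from the start of the module. The score of a node $v$ at depth $d_t$ is

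$$S_t(v)=\sum_{i\le t}\ \sum_{1\le j\le d_i}\psi\big(X_{v_j}(i)\big).$$

Set $A_0=\{u\}$. In round $t$:

1. Keep the $\lfloor W2^{-(d_t-d_{t-1})}\rfloor$ highest-scoring nodes of $A_{t-1}$, or all of them if there are fewer.
2. Let $A_t$ consist of their descendants at depth $d_t$.
3. Probe all nodes below $u$ on the paths to $A_t$.

The output is the highest-scoring node of $A_T$. Ties are broken in a fixed order. The module uses at most $WB$ counters and observes every term of the scores that it compares.

### B. Localizing the Target in a Fixed Number of Rounds

Since $m$ matters through its logarithm, we can afford to run $m^{o(1)}$ modules side by side. This removes the need to know the distributions.

Given a horizon $T$, put $H=\lceil L^{1/4}\rceil$ and $W=\lfloor m/(L+1)^{T+2}\rfloor$. Run a module from the root for each of $\psi_1,\dots,\psi_H$ and each admissible schedule with $d_T=L$. There are at most $(L+1)^{T+1}$ modules, so $m$ counters suffice.

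In its final ranking, each module leaves out the round-$T$ observations at depths divisible by $H$. Among the outputs of the modules, declare the leaf that maximizes

$$V(v)=\sum_{1\le j\le L,\ H\mid j}X_{v_j}(T).$$

### C. Identifying the Target in a Deep Tree

Put

$$R=\lfloor\min\{\ell,L/\ell\}^{1/4}\rfloor,\qquad B=\lceil R^2\ell\rceil,\qquad W=\lfloor m/(R^2B)\rfloor .$$

The nodes at depths $0,B,2B,\dots$, together with the leaves, are called *anchors*. They form a tree of height $J=\lceil L/B\rceil$.

BSRW runs one walk on this tree for each pair $(i,q)$ with $1\le i\le R$ and $1\le q\le R-1$. That walk uses the function $\psi_i$ and the speed $\nu=\lfloor q\ell/R\rfloor$. It makes successive attempts, each of which starts at the root and has two phases.

**Search.** At a non-leaf anchor $u$, let $B'\le B$ be the distance to the next anchor depth. Run the module from $u$ for $\lceil B'/\nu\rceil+R$ rounds with $d_t=\min\{\nu t,B'\}$. Then probe its output $v$ for $R$ further rounds. If these $R$ observations have a positive sum, move to $v$. Otherwise move to the parent anchor of $u$, or stay if $u$ is the root. The phase ends on reaching a leaf.

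**Confirmation.** Suppose attempt number $a$ reaches the leaf $v$, with sibling $v'$ and parent $v''$. Probe these three nodes in every round. After $n$ rounds, let $U_n$ be the sum of the values of $X_v-X_{v'}$, and $U_n'$ the sum of the values of $X_v+X_{v''}$. Put $\alpha_a=\epsilon/(2R^2a(a+1))$.

- If $\min\{U_n,U'_n\}>\sqrt{4\xi n\ln(n(n+1)/\alpha_a)}$, declare $v$.
- Otherwise, if the $n$ observations of $v$ sum to less than $-R$, begin a new attempt.
- Otherwise, continue.

One further counter guarantees termination. It cycles through the leaves and declares a leaf once its $n$ observations sum to more than $\sqrt{2\xi n\ln(2Kn(n+1)/\epsilon)}$.

BSRW stops at the first declaration. When $\ell$ and $L/\ell$ exceed an absolute constant, which we assume, all schedules are admissible and at most $R(R-1)WB+1\le m$ counters are used.

## IV. Performance Analysis

### A. The Reliability of the Beam Module

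Define the *load* of a schedule by

$$\Gamma_s(d)=\max_{1\le t\le T}\ \sum_{i=0}^{t-1}a_i(s)(d_{t-i}-d_{t-i-1}).$$

**Lemma 1.** *Let $u$ be anomalous, let $\psi$ have strength $r$, and let $0<s<r$. There is $c>0$, depending only on $r-s$ and $\sigma^2$, with the following properties.*

*(a) If $y\ge0$ and $\Gamma_s(d)+2y\le\log W$, then $A_T$ contains the anomalous node at depth $B$ with probability at least $1-TB(e^{-cy}+2^{1-y})$.*

*(b) Suppose the final ranking uses a fixed set of round–depth pairs, of which $N_k$ lie in the last $k$ depths. Consider the nodes at depth $B$ whose paths are wrong in exactly the last $k\ge1$ depths. The probability that one of them scores at least as high as the anomalous node is at most $e^{-cN_k}+2^{k-sN_k}$.*

*Proof.* See Appendix A.

### B. The Exact Number of Rounds

A bounded number of rounds cannot in general distinguish the target from its sibling with vanishing error. We therefore ask for all but a vanishing fraction of the path.

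**Theorem 1.** *Consider $\mathcal H(f_0,f_1)$. Let $m\to\infty$ with $L/\ell\to\lambda\in(0,\infty)$, and put*

$$T^*=\min\{t:\varphi_t>\lambda\}+\lfloor1/\rho\rfloor .$$

*(a) For every fixed $T\ge T^*$, the strategy of Sec. III-B satisfies $\mathbb P[e(\hat x)\le L^{3/4}]\to1$, uniformly in the target.*

*(b) Suppose that $\lambda\notin\{\varphi_1,\varphi_2,\dots\}$ and that $1/\rho$ is not a positive integer. There is $\gamma>0$ such that, for a uniformly drawn target, every strategy using fewer than $T^*$ rounds satisfies $\mathbb P[e(\hat x)\le\gamma L]\to0$. This holds even if the strategy knows $f_0$ and $f_1$.*

*Proof.* See Appendix B for (a) and Appendix D for (b).

### C. The Delay of BSRW

In the next two theorems, $m\to\infty$, $L/\ell\to\infty$ and $\epsilon\to0$, at arbitrary relative rates.

**Theorem 2.** *BSRW is $\epsilon$-reliable on $\mathcal M$. Let $\mathcal C$ be either $\mathcal M_\delta$ or a class $\mathcal H(f_0,f_1)\subset\mathcal M_\delta$, with its associated $\rho$. Then*

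$$\sup_{\mathcal C}\mathbb E\tau\le(1+o(1))\left[G(\rho)\frac{\log K}{\log m}+\frac{\xi}{\delta^2}\ln\frac1\epsilon\right].$$

*Proof.* See Appendix C.

**Theorem 3.** *(a) Every strategy that is $\epsilon$-reliable on $\mathcal H(f_0,f_1)$ satisfies, for a uniformly drawn target,*

$$\mathbb E\tau\ge(1-o(1))\,G(\rho)\frac{\log K}{\log m}.$$

*(b) Every strategy that is $\epsilon$-reliable on $\mathcal M$ satisfies*

$$\sup_{\mathcal M_\delta}\mathbb E\tau\ge(1-o(1))\left[G(\rho_\delta)\frac{\log K}{\log m}+\frac{\xi}{\delta^2}\ln\frac1\epsilon\right].$$

*Proof.* See Appendix D.

Thus, among strategies reliable on $\mathcal M$, BSRW is asymptotically minimax on every $\mathcal M_\delta$ at once. If $\ln\frac1\epsilon=o(L/\ell)$, it is also asymptotically as fast, for every pair $(f_0,f_1)$, as the best strategy designed for that pair.

## V. Extensions and Discussions

### A. When Noise Is Free

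We have $G(\rho)=1$ exactly when $\rho\ge1$. The search term is then the same as without noise. For group tests that err with probability $q<1/2$ in either direction, $\rho=(1-2q)\log\frac{1-q}{q}$. Error rates up to 22% therefore leave the leading search term unchanged.

### B. The Gain from Overlapping Levels

A natural alternative resolves about $\ell$ levels and then starts afresh. Each such stage takes $\lfloor1/\rho\rfloor+1$ rounds. Since $G(\rho)\sim1/(2\rho)$ as $\rho\to0$, this alternative loses a factor tending to two for weak signals.

For example, $\rho=0.3$ gives $G=2.2$, against four rounds per stage, and the following values.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\varphi_t$ | 1 | 1.30 | 1.69 | 2.20 | 2.66 | 3.09 | 3.55 |

At $\lambda=3.2$, the optimum is $7+3=10$ rounds, while four separate stages take 16.

### C. General Trees and Limitations

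Theorem 1 holds on complete $b$-ary trees when $\ell$ and $\rho$ are measured in base $b$. Its proof changes only in the base of the logarithms and exponentials.

The results assume a single leaf target and independent streams. They do not cover exact nested packet counts, which share their fluctuations. The limits are taken in $\log m$, and we make no claim about their accuracy for small $m$. The coefficient of $\ln\frac1\epsilon$ is minimax but need not be optimal for a particular non-Gaussian pair.

## VI. Conclusion

We determined the value of many counters in hierarchical anomaly detection. In $t$ rounds, a search can reach depth about $\varphi_t\log m$ along the anomalous path, and no further. This renewal law gives the exact number of rounds when $m$ is a power of $K$, and the sharp delay on deeper trees. In both regimes, not knowing the distributions adds nothing to the leading search time.

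## Appendix A

*Proof of Lemma 1.* Scores that are compared have equally many terms, so we may replace $\psi$ by $Z$. We regard scores as defined for all nodes, probed or not. Depths are relative to $u$.

Let $S$ be a sum of $N\ge1$ distinct terms at anomalous nodes, and $S'$ such a sum at normal nodes. By (3) and Markov's inequality,

$$\mathbb P[S<sN-y]\le e^{-\frac{((r-s)N+y)^2}{2N\sigma^2}}\le\min\{e^{-cy},e^{-cN}\},\qquad \mathbb P[S'\ge sN-y]\le2^{y-sN},\tag{5}$$

where $c=\min\{2(r-s),(r-s)^2/2\}/\sigma^2$.

(a) Fix $1\le t<T$ and put $g=d_{t+1}-d_t$. For $0\le j<d_t$, the part of a score $S_t$ at depths greater than $j$ has $n_j=\sum_{i\le t}(d_i-j)_+$ terms. A depth in $(d_{t-i},d_{t+1-i}]$ contributes $i$ terms to $S_t$. Summing $1-si\le a_i(s)$ over the depths in $(j,d_{t+1}]$ gives

$$g+d_t-j-sn_j\le\Gamma_s(d).\tag{6}$$

By (5), with probability at least $1-Be^{-cy}$, the anomalous path scores at least $sn_j-y$ below depth $j$ for every $j<d_t$. Call this event $E$.

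Call a normal node at depth $d_t$ a *rival* if it scores at least $sn_j-y$ below depth $j$, where $j$ is the depth of its last anomalous ancestor. By (5) and (6), the number $Y$ of rivals satisfies

$$\mathbb EY\le\sum_{j<d_t}2^{d_t-j+y-sn_j}\le B2^{\Gamma_s(d)+y-g}\le BW2^{-y-g}.$$

On $E$, only rivals can tie or outscore the anomalous node. Discarding it in round $t+1$ then requires $Y\ge\lfloor W2^{-g}\rfloor\ge W2^{-g-1}$. This has probability at most $B2^{1-y}$. Nothing is discarded in round 1, so a union bound over $t$ proves (a).

(b) There are at most $2^k$ such nodes, and their scores differ from the anomalous score only in the $N_k$ specified terms. Apply (5) with $y=0$. ∎

## Appendix B

*Proof of Theorem 1(a).* Let $t^*=\min\{t:\varphi_t>\lambda\}$ and choose $\theta<1$ with $\theta\varphi_{t^*}>\lambda$. Consider the schedule

$$d_t=\min\Big\{L,\ \sum_{i=1}^t\lfloor\theta(\varphi_i-\varphi_{i-1})\ell\rfloor\Big\}.$$

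For large $m$ it reaches $L$ by round $t^*$. Every depth is therefore observed at least $h=T-t^*+1>1/\rho$ times. By (2), $\Gamma_\rho(d)\le\theta\ell$.

Choose $s<\rho$ and $\theta'<1$ such that $hs>1$ and $\Gamma_s(d)\le\theta'\ell$ for large $m$. If $\rho>1$, any $s\in(1,\rho)$ works. Otherwise take $s$ close to $\rho$ and use $\Gamma_s(d)\le\Gamma_\rho(d)+T(\rho-s)L$.

By (4), some $\psi_i$ has strength greater than $s$. Since $\log W=\ell-O(\log\ell)$, the module with this function and schedule is among those run when $m$ is large.

Lemma 1(a), with $y=(1-\theta')\ell/3$, shows that this module retains $x$ with probability tending to one. Its final ranking has $N_k\ge(h-1/H)k-1$. Since $hs>1$ and $H\to\infty$, the bounds of Lemma 1(b) sum to $o(1)$ over $k>\sqrt L$. Its output $v^\circ$ thus satisfies $e(v^\circ)\le\sqrt L$ with probability tending to one.

Condition on the outputs of all modules. They are independent of the round-$T$ observations at depths divisible by $H$. Suppose $e(v^\circ)\le\sqrt L$, and let $v$ be an output with $e(v)>L^{3/4}$. If $\Delta>0$ is the difference of the means of $f_1$ and $f_0$, then $V(v^\circ)-V(v)$ has mean at least

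$$\Delta\left(\frac{L^{3/4}-\sqrt L}{H}-1\right)=\Omega(\sqrt L).$$

After shared nodes cancel, it is a sum of at most $2L^{3/4}$ independent $\xi$-sub-Gaussian terms. By (3), it is nonpositive with probability at most $e^{-\Omega(L^{1/4})}$. A union bound over at most $(L+1)^{T+1}$ outputs completes the proof. ∎

## Appendix C

*Proof of Theorem 2.*

**Reliability.** Suppose confirmation starts at $v\ne x$. If $v''$ is anomalous, then $v'=x$ and $U_n$ has negative mean. If $v''$ is normal, then $U'_n$ has negative mean. The increments are $2\xi$-sub-Gaussian, so (3) bounds the probability of declaring $v$ by $\sum_n\alpha_a/(n(n+1))=\alpha_a$. The sum over all attempts and walks is at most $\epsilon/2$.

By the same argument, the cycling counter errs with probability at most $\epsilon/2$. It stops almost surely by the strong law of large numbers.

**A suitable walk.** It suffices to bound the time that one walk takes to make a declaration. All estimates below are uniform over $\mathcal C$.

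Fix $0<s<\rho$ and, by (4), a function $\psi_i$ of strength greater than $s$. Since $R\to\infty$, the walk with this $i$ and $q=\lfloor R/G(s)\rfloor-1$ is eventually among those run. Its speed and schedules satisfy

$$\nu=(1+o(1))\frac{\ell}{G(s)},\qquad \Gamma_s(d)\le\nu G(s)\le\ell-\frac{\ell}{R}.$$

Since $\log W=\ell-O(\log\ell)$, Lemma 1(a) applies with $y=\ell/(4R)\ge\ell^{3/4}/4$. Its error bound tends to zero because the depth and duration of the module are polynomial in $\ell$. In Lemma 1(b) we have $N_k\ge Rk$, so those bounds sum to $o(1)$ over $k\ge1$. The $R$-round test of the output errs with probability at most $e^{-R\delta^2/(2\xi)}$.

Hence there is a positive $p=o(1)$ such that, given the past, the following holds with probability at least $1-p$. From an anomalous anchor the walk moves to the next anomalous anchor, and from a normal anchor it moves up.

**The search phase.** Let $D$ be the distance from the walk to $x$ in the anchor tree. Each move decreases $D$ by one with probability at least $1-p$, and otherwise increases it by at most one. Optional stopping bounds the expected number of moves by $J/(1-2p)$. Since $B/L\to0$ and $R\nu/B\to0$, the expected duration of the phase is at most

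$$\frac{J}{1-2p}\big(\lceil B/\nu\rceil+2R\big)=(1+o(1))\,G(s)\frac L\ell.\tag{7}$$

Put $z=(1-p)/p$. Then $z^D$ is a supermartingale. If the walk ends at a wrong leaf, then for some $k\ge1$ it visits the last anomalous anchor above that leaf, where $D=k$, and later has $D=2k$. After first reaching $k$, the probability of ever reaching $2k$ is at most $z^{-k}$. The phase therefore ends at a wrong leaf with probability at most $\sum_{k\ge1}z^{-k}=o(1)$.

**The confirmation phase.** At a wrong leaf, the phase lasts more than $n\ge2R/\delta$ rounds with probability at most $e^{-n\delta^2/(8\xi)}$. Its expected duration is $O(R)$.

At the target, the probability of beginning a new attempt is at most

$$\sum_{n\ge1}e^{-(R+n\delta)^2/(2\xi n)}\le e^{-R\delta/\xi}\sum_{n\ge1}e^{-n\delta^2/(2\xi)}=o(1).$$

Moreover, $U_n$ and $U'_n$ have mean at least $2\delta n$. Fix $\gamma\in(0,1)$. The declaration threshold is at most $2(1-\gamma)\delta n$ for all

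$$n\ge n_0:=(1-\gamma)^{-3}\frac{\xi}{\delta^2}\ln\frac1{\alpha_a}+C,$$

where $C$ depends only on $\gamma,\delta,\xi$. For such $n$, (3) shows that the phase lasts more than $n$ rounds with probability at most $2e^{-\gamma^2\delta^2n/\xi}$. Its expected duration is at most $n_0+O(1)$.

**The total delay.** Attempt $a$ takes place with probability at most $\eta^{a-1}$ for some $\eta=o(1)$. Given that it does, its expected duration is at most

$$(1+o(1))\,G(s)\frac L\ell+(1-\gamma)^{-3}\frac{\xi}{\delta^2}\ln\frac1\epsilon+O(R+a).$$

Sum over $a$ and use $R=o(L/\ell)$. Then let $s\uparrow\rho$ and $\gamma\downarrow0$, noting that $G(s)\to G(\rho)$. ∎

## Appendix D

We now prove the lower bounds. Let $\mathbb P$ be the joint law of a uniformly drawn target and the history of a strategy on $\mathcal H(f_0,f_1)$. The history includes the random seed.

Let $\mathbb Q_j$ be the corresponding law when $x_{j+1},\dots,x_L$ are given the distribution $f_0$. Under $\mathbb Q_j$, conditionally on $x_j$ and the history, the target is uniform among the leaves below $x_j$.

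Define the *frontier* $F_t$ as the largest $j$ such that $x_j$ or a descendant of $x_j$ is probed in the first $t$ rounds. Set $F_t=0$ if nothing has been probed.

**Lemma 2.** *Fix $C,\gamma>0$. Let $E$ be an event determined by $x$ and the history of the first $t$ rounds. Suppose that, on $E$, these rounds contain at most $N\le C\ell$ observations of $x_{j+1},\dots,x_L$. If $N=0$, then $\mathbb P[E]=\mathbb Q_j[E]$. If $\rho<\infty$, then*

$$\mathbb P[E]\le2^{\rho N+\gamma\ell}\,\mathbb Q_j[E]+o(1)$$

*as $m\to\infty$, uniformly in the strategy, $L$, $j$ and $E$.*

*Proof.* The two laws agree until one of these nodes is observed, which proves the first claim.

For the second, list the observations of these nodes by round and then by depth. Let $Y_1,Y_2,\dots$ be the corresponding values of $\log(df_1/df_0)$, continued by independent copies if necessary. Nodes are chosen before their observations are seen, so under $\mathbb P$ the $Y_i$ are i.i.d. with mean $\rho$. By the strong law of large numbers, with probability $1-o(1)$,

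$$Y_1+\dots+Y_n\le\rho n+\gamma\ell\qquad\text{for all }n\le C\ell .$$

When this holds and $E$ occurs, the likelihood ratio $d\mathbb P/d\mathbb Q_j$ of the first $t$ rounds is at most $2^{\rho N+\gamma\ell}$. ∎

Below, $\rho N$ is read as zero when $N=0$.

**Lemma 3.** *For fixed $t\ge0$ and $\gamma>0$, we have $\mathbb P[F_t>(\varphi_t+\gamma)\ell]\to0$ as $m\to\infty$, uniformly in the strategy and $L$.*

*Proof.* We use induction on $t$. The case $t=0$ is trivial. Put $b_i=\lceil(\varphi_i+\gamma)\ell\rceil$ for $1\le i<t$ and $b_i=0$ for $i\le0$. Let $n$ be the least positive integer with $n\rho\ge1$, and set

$$j=b_{t-n},\qquad N=\sum_{i=1}^{n-1}(b_{t-i}-j),\qquad b=\lceil(\varphi_t+3\gamma)\ell\rceil .$$

We may assume $b\le L$. Consider

$$E=\{F_i\le b_i\text{ for all }1\le i<t,\ \ F_t\ge b\}.$$

The probes of round $t$ are chosen from the earlier history. Thus $E$ is determined by $x$ and the first $t-1$ rounds. On $E$, those rounds contain at most $N$ observations of anomalous nodes deeper than $j$.

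The nodes probed in $t$ rounds have at most $tm$ ancestors at depth $b$, counting a node as its own ancestor. Hence $\mathbb Q_j[E]\le tm2^{j-b}$.

We have $p_i=\rho$ for $i<n$, and $p_n=1-\sum_{i<n}p_i$. By (1),

$$j+\rho N=\sum_{i=1}^np_ib_{t-i}\le(\varphi_t-1+\gamma)\ell+1 .$$

Lemma 2 now gives

$$\mathbb P[E]\le t\,2^{\ell+j+\rho N+\gamma\ell-b}+o(1)\le2t\,2^{-\gamma\ell}+o(1).$$

By the induction hypothesis, the conditions $F_i\le b_i$ hold with probability $1-o(1)$. So $\mathbb P[F_t\ge b]\to0$. Since $\gamma$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 1(b).* Let $t^*=\min\{t:\varphi_t>\lambda\}$. By adding idle rounds, assume that the strategy uses $t^*-1+\lfloor1/\rho\rfloor$ rounds.

The hypothesis on $\lambda$ allows us to choose $\beta$ with $\varphi_{t^*-1}/\lambda<\beta<1$. Put $j=\lfloor\beta L\rfloor$. By Lemma 3, $F_{t^*-1}\le j$ with probability $1-o(1)$.

On that event, anomalous nodes deeper than $j$ are observed at most $N=\lfloor1/\rho\rfloor(L-j)$ times. The hypothesis on $\rho$ gives $\rho N=\omega(L-j)$ for a constant $\omega<1$. For $0<\gamma<1-\beta$, we also have $\mathbb Q_j[e(\hat x)\le\gamma L]\le2^{\gamma L-(L-j)}$. By Lemma 2,

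$$\mathbb P[e(\hat x)\le\gamma L]\le2^{-(1-\omega)(L-j)+\gamma(L+\ell)}+o(1).$$

This tends to zero when $\gamma$ is small enough. ∎

*Proof of Theorem 3.*

**Restarting at the frontier.** Let $\mathcal G_t$ be generated by the history of $t$ rounds and the node $x_{\min\{F_t+1,L\}}$. These $\sigma$-fields increase with $t$, and $F_t$ is $\mathcal G_t$-measurable.

Suppose $F_t<L$ and put $u=x_{F_t+1}$. No node in the subtree of $u$ has been probed. All leaves of this subtree therefore give the history the same likelihood, and they yield the same pair $(F_t,u)$. Given $\mathcal G_t$, the target is thus uniform in the subtree, and the laws of all streams outside it are determined by $u$.

Consequently, the later rounds form a randomized strategy on that subtree with a uniform target. If $F'_i$ is its frontier, then

$$F_{t+i}-F_t\le1+F'_i.\tag{8}$$

Every strategy satisfies $\mathbb P[F_1\ge k]\le m2^{-k}$, so $\mathbb EF_1^2=O(\ell^2)$. Applying (8) one round at a time gives $\mathbb EF_i^2=O(i^2\ell^2)$.

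Let $M_i$ be the supremum of $\mathbb EF_i$ over all strategies and tree depths. Lemma 3 and the Cauchy–Schwarz inequality give $M_i\le(\varphi_i+o(1))\ell$ for fixed $i$. By (8),

$$\mathbb E[F_{t+i}-F_t\mid\mathcal G_t]\le1+M_i.\tag{9}$$

**Part (a).** Assume $\mathbb E\tau<\infty$. Let the strategy probe its declared leaf in round $\tau+1$ and remain idle afterwards. Define the $(\mathcal G_t)$-stopping time

$$\zeta=\min\big\{\tau+1,\ \inf\{t:F_t\ge L-1\}\big\}.$$

If the declaration is correct, then $F_\zeta\ge L-1$. Using (9) on blocks of $i$ rounds,

$$(1-\epsilon)(L-1)\le\sum_{n\ge0}\mathbb E\big[\mathbf 1\{\zeta>ni\}(F_{(n+1)i}-F_{ni})\big]\le(1+M_i)\Big(\frac{\mathbb E\zeta}{i}+1\Big).$$

Hence $\liminf(\ell/L)\,\mathbb E\zeta\ge i/\varphi_i$ for every $i$. Letting $i\to\infty$ yields

$$\mathbb E\zeta\ge(1-o(1))\,G(\rho)\,L/\ell .\tag{10}$$

Part (a) follows because $\tau\ge\zeta-1$.

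**Part (b).** Take $f_0=\mathcal N(-\delta,\xi)$ and $f_1=\mathcal N(\delta,\xi)$. Then $\mathcal H(f_0,f_1)\subset\mathcal M_\delta$ and $\rho=\rho_\delta$. Let $I$ count the rounds up to $\tau$ in which $x$ or its sibling is probed. No such round precedes $\zeta$, so

$$\tau\ge\zeta-1+I.\tag{11}$$

We use Lemma 1 of [16]. Consider two models with mutually absolutely continuous node laws $f_v,f'_v$, and a strategy that stops almost surely after $N_v$ observations of each node $v$. For any event $E$ determined at stopping, that lemma states, with divergences in nats, that

$$\sum_v\mathbb E[N_v]\,D(f_v\|f'_v)\ge D\big(\mathrm{Ber}(\mathbb P[E])\,\big\|\,\mathrm{Ber}(\mathbb P'[E])\big).$$

It applies here because a round can be regarded as a sequence of single probes.

Fix $x$. Form the second model by changing the mean of $x$ to $-\delta'$ and that of its sibling to $\delta'>0$. This model belongs to $\mathcal M$, and its target is the sibling. Each changed node has divergence $(\delta+\delta')^2/(2\xi)$, and together they are observed at most $2I$ times. With $E=\{\hat x=x\}$, we obtain

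$$\frac{(\delta+\delta')^2}{\xi}\,\mathbb E[I\mid x]\ge(1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon}.$$

Let $\delta'\downarrow0$, average over $x$, and combine the result with (10) and (11). ∎
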